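# The Test Risk of Multi-Task Ridge Regression to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ilbert et al. study the test risk of linear multi-task learning for a fixed number of tasks with concentrated features in dimension $d$, up to an error $O(d^{-1/2})$. We compute this risk to every order. For each $m$ we give an explicit finite formula with error $(Cm^C/d)^{m/2}$, and a suitable $m$ gives error $\exp(-d^c)$. The expansion holds for each task separately, for all joint moments of the risks, and uniformly in the number of tasks. It needs neither concentration of the features nor a linear model for the responses: moment bounds on one-dimensional marginals suffice. For concentrated features the leading term alone has error $O(1/d)$, whereas no formula based on covariances can improve on $d^{-1/2}$.

## 1 Introduction

Related regression problems, such as the channels of a multivariate series, can be fitted jointly by writing each weight matrix as a shared part plus a specific part. Ilbert et al. [1] analyze this method with random matrix theory. Their main theorem is a deterministic approximation of the expected test risk in terms of the feature covariances. We determine what such first-order approximations leave out.

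**Setting.** There are $T$ tasks. Sample $i$ belongs to task $t(i)$ and consists of a feature vector $x_i\in\mathbb R^d$ and a response $y_i\in\mathbb R^q$. The estimator of [1] minimizes

$$\frac{\|W_0\|_F^2}{2\lambda}+\sum_{t=1}^T\frac{\|W_t-W_0\|_F^2}{2\gamma_t}+\frac12\sum_{i=1}^n\Big\|y_i-\frac{W_{t(i)}^\top x_i}{\sqrt{Td}}\Big\|_2^2,\qquad \lambda,\gamma_t>0. \tag{1}$$

**Our Approach.** We expand the estimator around a deterministic problem in which the effect of each sample has mean exactly zero. The risk becomes a sum over words in which every letter is repeated. Long repeated subwords form convergent geometric series. The main step is to show that every other pattern costs a power of the dimension proportional to its size.

**Contributions.**

1. We prove a complete expansion of the test risk and of its moments, with stretched-exponential accuracy (Theorem 1).
2. We remove three hypotheses of [1]: concentration of the features, the linear response model, and the bound on $T$.
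3. Under the hypotheses of [1], we show that the leading term has error $O(1/d)$ (Theorem 2).
4. We show that covariances determine the risk only up to order $d^{-1/2}$ for concentrated features, and do not determine its limit in our larger class (Proposition 3).

## 2 Related Work

**Deterministic Equivalents for the Risk.** First-order formulas for ridge regression appear in [2, 3], and in dimension-free form in [4]. Recent extensions cover multi-task formulations with other losses [5] and mixtures of a fixed number of commuting covariances [6]. The closest rigorous result is that of Louart [7]. It treats arbitrary heterogeneous second moments under moment bounds on quadratic forms, and gives the ridge risk with error $O(n^{-1/2})$ in the proportional regime. Quadratic-form concentration also underlies the local laws of [8, 9]. Gaussian fluctuations of the least-squares risk with independent coordinates are derived in [10]. El Karoui [11] shows that the Marchenko–Pastur equation must be modified for elliptical data.

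**Expansions to All Orders.** Such expansions are known for highly structured models, for example polynomials in Gaussian unitary matrices [12, 13]. We know of none for sample covariance matrices with general dependent coordinates, even for a single task.

**Origin of the Tools.** Our fixed-point equation is the coherent potential approximation of Soven [14]. The multiple-scattering series and its ladder summation are classical in that literature [15]. The same local update appears in expectation propagation [16], and Malzahn and Opper [17] give related heuristic learning curves. Collapsing the ladders of a non-backtracking expansion is an idea from [18, 19], and a gain proportional to the complexity of a diagram is the principle behind [20]. What we add are estimates that make this scheme rigorous to all orders for (1), using only marginal moments.

## 3 Framework

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The $d\times d$ blocks of $G\in\mathbb R^{Td\times Td}$ are $G_{st}$, and the $d\times q$ blocks of $\Theta\in\mathbb R^{Td\times q}$ are $\Theta_t$. Constants $C,c>0$ depend only on $q$ and on the numbers $K,r$ introduced below.

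### 3.1 Multi-Task Model

The $n$ samples are independent. The $n_t\ge1$ samples of task $t$ have a common law, with expectation $\mathbb E_t$ and second moment $\Sigma^{(t)}=\mathbb E_t[xx^\top]$. Set

$$\epsilon_0=\frac{\lambda}{Td},\qquad \epsilon_t=\frac{\gamma_t}{Td},\qquad a_{st}=\epsilon_0+\epsilon_t\delta_{st},\qquad \epsilon=\max_t a_{tt},\qquad A=(a_{st})\otimes I_d .$$

For positive semidefinite $P_1,\dots,P_T$, let $G(P)=(A^{-1}+\operatorname{Diag}(P_1,\dots,P_T))^{-1}$. The rescaled minimizer $\hat\Theta_t=\hat W_t/\sqrt{Td}$ of (1) is

$$\hat\Theta_t=\sum_{i=1}^n\hat G_{t,t(i)}\,x_iy_i^\top,\qquad \hat G=G\Big(\big(\textstyle\sum_{t(i)=s}x_ix_i^\top\big)_s\Big).$$

The test risk of task $t$ is the random variable $R_t=\mathbb E_t|y-\hat\Theta_t^\top x|^2$, where only the fresh sample $(x,y)$ is integrated. The quantity studied in [1] is $T^{-1}\sum_t\mathbb ER_t$.

### 3.2 Assumptions

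Fix $K\ge1$.

**Assumption 1 (Marginal moments).** In each task, $\|v^\top x\|_p+\|y\|_p\le Kp^K$ for all unit vectors $v$ and all $p\ge1$.

**Assumption 2 (Scaling).** We have $d\epsilon\le K$, and $n\epsilon_0+n_t\epsilon_t\le K$ for every $t$.

The small parameter is $\epsilon$. In the regime of [1], where $T,\lambda,\gamma_t$ are fixed and $n_t=O(d)$, we have $\epsilon\asymp1/d$. Appendix A describes other regimes.

## 4 Main Theoretical Results

### 4.1 Performance Estimation

**The deterministic problem.** Define $d\times d$ matrices $S_t,H_t$ by

$$H_t=G\big(((n_s-\delta_{st})S_s)_s\big)_{tt},\qquad (H_t^{-1}+S_t)^{-1}=\mathbb E_t\big[(H_t^{-1}+xx^\top)^{-1}\big]. \tag{2}$$

Iterating from $S=0$ converges monotonically to a solution (Lemma 2), and we use that solution. For a sample of task $t$ let $w=(1+x^\top H_tx)^{-1}$. Put

$$\bar G=G((n_sS_s)_s),\qquad J_t=I+S_tH_t,\qquad M_t=J_t\,\mathbb E_t[wxy^\top],$$
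$$\bar\Theta_t=\sum_sn_s\bar G_{ts}M_s,\qquad \Theta'_t=\bar\Theta_t+H_t(S_t\bar\Theta_t-M_t).$$

To a training sample and a test sample of task $t$ we attach, respectively, the vectors of $\mathbb R^{d+q}$

$$\zeta=(u,\rho)=\sqrt w\,\big(J_tx,\ y-\Theta_t'^\top x\big),\qquad \zeta^\bullet=(x,e)=\big(x,\ y-\bar\Theta_t^\top x\big).$$

We also write $\tau=uu^\top-\mathbb E_t[uu^\top]$ and $\sigma=u\rho^\top-\mathbb E_t[u\rho^\top]$.

**Diagrams.** A *diagram* with $r$ rows is a list of $r$ finite words such that:

- the *test letter* $\bullet_h$ occurs exactly once, in row $h$;
- every other letter, called *ordinary*, occurs at least twice in total;
- neighbouring letters are distinct.

Diagrams are identified up to renaming of the ordinary letters.

Fix test tasks $\mathbf t=(t_1,\dots,t_r)$. A *labelling* gives each ordinary letter an index $i\in[n]$, with different indices for neighbouring ordinary letters. A letter labelled $i$ has task $t(i)$, and $\bullet_h$ has task $t_h$. The *value* $\operatorname{val}(D)$ of a diagram is computed in four steps.

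1. Put $\zeta_i\zeta_i^\top$ at each position of a letter labelled $i$, and $\mathbb E_{t_h}[\zeta^\bullet\zeta^{\bullet\top}]$ at $\bullet_h$. Between neighbours of tasks $s,t$ put $\operatorname{Diag}(-\bar G_{st},0_{q\times q})$.
2. Multiply along each row and take the trace of the lower right $q\times q$ block. Multiply the $r$ results.
3. Expand in matrix entries. For each ordinary letter, replace the product of the entries at its positions by their joint cumulant.
4. Sum over labellings.

**The order of a diagram.** A *rung* is an ordinary letter that occurs exactly twice, both times between the same two distinct letters, in either order. Deleting all rungs at once leaves the *core*. We view the core as a multigraph on its letters, with one edge for each pair of neighbouring positions. An edge is *simple* if it joins two distinct letters that no other edge joins.

Let $\mu(D)$ be the largest number of disjoint simple edges such that no other edge joins two distinct endpoints of these edges. Define

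$$\operatorname{ex}(D)=\sum_{\mathsf a\text{ ordinary}}(\text{number of occurrences of }\mathsf a-2),\qquad \operatorname{ord}(D)=\operatorname{ex}(D)+\mu(D),$$
$$\mathcal R_j(\mathbf t)=\sum_{D:\ \operatorname{ord}(D)=j}\operatorname{val}(D).$$

**Theorem 1 (Test risk to all orders).** *Let $r\ge1$. There are $C,c,\epsilon_*>0$, depending only on $K,q,r$, with the following property. Under Assumptions 1 and 2 with $\epsilon\le\epsilon_*$, each sum $\mathcal R_j(\mathbf t)$ converges absolutely, with $|\mathcal R_0|\le C$ and $|\mathcal R_j|\le(Cj^C\epsilon)^{j/2}$ for $j\ge1$. For every $m\ge1$ and all tasks $t_1,\dots,t_r$,*

$$\Big|\,\mathbb E[R_{t_1}\cdots R_{t_r}]-\sum_{j=0}^{m-1}\mathcal R_j(\mathbf t)\Big|\le(Cm^C\epsilon)^{m/2}. \tag{3}$$

*For $m=\lfloor\epsilon^{-c}\rfloor$ the error is at most $\exp(-\epsilon^{-c})$.*

The proof is in Appendix D. Taking $r=1$ and averaging over tasks gives the expansion of the risk considered in [1].

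### 4.2 Error Contribution Analysis

**Each order is a finite formula.** Rungs form *ladders*. A ladder of length $\ell$ is a maximal run $\mathsf x_1\cdots\mathsf x_\ell$ of rungs, and it occurs twice between the same two core letters. Two diagrams have the same *shape* if they differ only in the lengths of their ladders. Each length ranges over $\ell\ge1$, or over $\ell\ge2$ when both ends are the same letter. By Lemma 4, there are at most $(C(j+1))^{C(j+1)}$ shapes of order $j$, whatever $n,d,T$ are.

Define the block matrices

$$\mathbb G=\big(\mathbf 1_{i\ne i'}\,\bar G_{t(i)t(i')}^{\otimes2}\big)_{i,i'\in[n]},\qquad \mathbb T=\operatorname{Diag}\big(\mathbb E[\tau_i^{\otimes2}]\big)_{i\in[n]}.$$

The rungs of a ladder contribute $\mathbb T(\mathbb G\mathbb T)^{\ell-1}$. By Lemma 5, $\mathbb G\mathbb T$ has spectral radius below one, so the sum over $\ell\ge1$ is $\mathbb T(I-\mathbb G\mathbb T)^{-1}$. Thus $\mathcal R_j$ is a finite sum of contractions of $\bar G$, this one inverse, the test second moments, and the cumulants of $\zeta\zeta^\top$ of order at most $j+2$.

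**Leading term.** For $r=1$, the diagrams of order zero are the palindromes $\bullet$, $\mathsf a{\bullet}\mathsf a$, $\mathsf{ba}{\bullet}\mathsf{ab}$, and so on (Lemma 4). Summing them gives

$$\mathcal R_0(t)=\underbrace{\mathbb E_t|y-\bar\Theta_t^\top x|^2}_{\text{bias and test noise}}+\underbrace{\sum_sn_s\operatorname{tr}\big(\Sigma^{(t)}\bar G_{ts}U_s\bar G_{st}\big)}_{\text{variance received from each task}}, \tag{4}$$

where $(U_t)$ is the unique solution of the linear system

$$U_t=\mathbb E_t[\sigma\sigma^\top]+\sum_s(n_s-\delta_{st})\,\mathbb E_t\big[\tau\bar G_{ts}U_s\bar G_{st}\tau\big]. \tag{5}$$

For several rows, $\mathcal R_0(\mathbf t)=\prod_h\mathcal R_0(t_h)$. In particular $R_t-\mathcal R_0(t)\to0$ in $L^2$ as $\epsilon\to0$.

Equation (2) is equivalent to $S_t=J_t\mathbb E_t[wxx^\top]$. Replacing $J_t$ by $I$, $H_t$ by $\bar G_{tt}$, and $x^\top H_tx$ by its mean gives the usual covariance-based fixed point. We make none of these approximations.

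**Corrections.** For $T=1$, the diagram $\mathsf{ab}{\bullet}\mathsf{ab}$ has order one and value

$$n(n-1)\,\mathbb E\operatorname{tr}\big(\sigma_1^\top\bar G\tau_2\bar G\,\Sigma^{(1)}\bar G\tau_1\bar G\sigma_2\big).$$

The diagram $\mathsf{axb}{\bullet}\mathsf{axb}$ has the same core and the same order, with one rung $\mathsf x$.

## 5 Application to Concentrated Features

**Theorem 2 (Accuracy of the leading term).** *In addition to the hypotheses of Theorem 1, suppose that $n\epsilon\le K$ and that $\operatorname{Var}(x^\top Bx)\le K|B|^2$ for every matrix $B$ and every task. Then*

$$|\mathbb ER_t-\mathcal R_0(t)|\le C\epsilon.$$

Both additional conditions hold in the setting of [1] (Appendix A), so (4) has error $O(1/d)$ there. The next example shows that this accuracy requires more than covariances.

Take $T=q=1$, $n=d$, $\lambda+\gamma_1=1$ and $|\eta|\le1/2$. Let $\xi$ equal $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Let $v$ be independent of $\xi$ and uniform on the sphere of radius $\sqrt{d-1}$ in $\mathbb R^{d-1}$. Set

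$$\kappa=1+\eta(\xi^2-1),\qquad x=(\xi,\sqrt\kappa\,v),\qquad y=\xi .$$

For all $\eta$ the features are centered with identity covariance, and the linear response model is the same.

**Proposition 3 (Limits of covariance formulas).** *Let $\varphi=(\sqrt5-1)/2$. There is a smooth function $\varrho$ with $\varrho(0)=1/\sqrt5$ and $\varrho'(0)=\varphi^4$ such that $\mathbb ER_1=\varrho(\eta)+O(d^{-1/2})$. For $\eta=\pm d^{-1/2}$, the features are concentrated in the sense of [1] and*

$$\mathbb ER_1=\frac1{\sqrt5}\pm\frac{\varphi^4}{\sqrt d}+O(1/d).$$

Both results are proved in Appendix E.

## 6 Conclusions and Future Works

The test risk of the multi-task estimator (1) has an explicit expansion to all orders, built from one fixed-point equation and one matrix inverse. Independence between samples and marginal moment bounds suffice to control it, for any number of tasks. Natural next steps are vanishing regularization and dependent samples.

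## References

[1] R. Ilbert, M. Tiomoko, C. Louart, V. Feofanov, T. Palpanas, I. Redko. Enhancing multivariate time series forecasting via multi-task learning and random matrix theory. *NeurIPS Workshop on Time Series in the Age of Large Models*, 2024. Long version, with A. Odonnat: arXiv:2406.10327.

[2] E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46, 2018.

[3] T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50, 2022.

[4] C. Cheng, A. Montanari. Dimension free ridge regression. arXiv:2210.08571.

[5] A. M. Alrashdi, O. Dhifallah, H. Sifaou. Asymptotic behavior of multi-task learning: implicit regularization and double descent effects. arXiv:2603.05060.

[6] D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.

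[7] C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644, revised version.

[8] Z. Fan, R. Ma, E. Paquette, Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

[9] R. Ma, T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

[10] Z. Li, C. Xie, Q. Wang. Asymptotic normality and confidence intervals for prediction risk of the min-norm least squares estimator. *ICML*, 2021.

[11] N. El Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* 19, 2009.

[12] U. Haagerup, S. Thorbjørnsen. Asymptotic expansions for the Gaussian unitary ensemble. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 15, 2012.

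[13] F. Parraux. Asymptotic expansion of smooth functions in polynomials in deterministic matrices and iid GUE matrices. *Comm. Math. Phys.* 399, 2023.

[14] P. Soven. Coherent-potential model of substitutional disordered alloys. *Phys. Rev.* 156, 1967.

[15] B. Velický. Theory of electronic transport in disordered binary alloys: coherent-potential approximation. *Phys. Rev.* 184, 1969.

[16] T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.

[17] D. Malzahn, M. Opper. A variational approach to learning curves. *NIPS*, 2001.

[18] O. Feldheim, S. Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* 20, 2010.

[19] L. Erdős, A. Knowles. Quantum diffusion and eigenfunction delocalization in a random band matrix model. *Comm. Math. Phys.* 303, 2011.

[20] L. Erdős, M. Salmhofer, H.-T. Yau. Quantum diffusion of the random Schrödinger evolution in the scaling limit. *Acta Math.* 200, 2008.

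[21] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20, 2015.

# Appendix

## A Discussion of the Assumptions

In [1] the features are centered, and every 1-Lipschitz function of them has dimension-free Gaussian tails. Their marginals are therefore sub-Gaussian. With the linear model of [1], Gaussian noise and the normalization $|W_t|=O(\sqrt{Td})$, Assumption 1 follows.

Adamczak [21] proves that such features satisfy

$$\mathbb P\big(|x^\top Bx-\mathbb E\,x^\top Bx|\ge z\big)\le2\exp\big(-c\min(z^2/|B|^2,\ z/\|B\|)\big),$$

with $c$ depending only on the concentration constants. This gives the variance condition of Theorem 2.

Assumption 2 also covers two regimes with many tasks, both with $\epsilon\asymp1/d$:

- arbitrary $T$, with $n_t\asymp d$, $\lambda\asymp1$ and $\gamma_t\asymp T$;
- one sample per task, with $T\asymp d$ and $\lambda,\gamma_t\asymp T$.

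We use marginal bounds through two inequalities. Suppose $\|v^\top u\|_p\le Cp^K|v|$ for all $v$ and $p$. Then, for $p\ge2$, every Hilbert–Schmidt operator $B$ and every scalar random variable $f$,

$$\|Bu\|_p\le Cp^K|B|,\qquad |\mathbb E[fu]|\le C\|f\|_2. \tag{6}$$

The first follows from Minkowski's inequality in $L^{p/2}$, and the second from Cauchy–Schwarz. Applying the first twice gives $\|\mathcal B(u,u')\|_p\le Cp^{2K}|\mathcal B|$ for independent $u,u'$ and any Hilbert-valued bilinear map $\mathcal B$ with Hilbert–Schmidt norm $|\mathcal B|$.

## B Minimization Problem

Let $N=\operatorname{Diag}(n_tI_d)_t$. When a matrix attached to sample $i$ is combined with a $Td\times Td$ matrix, it is placed in block $t(i)$ and padded with zeros. Throughout, $\epsilon_*$ is sufficiently small.

### B.1 The deterministic problem

**Lemma 1.** *For all positive semidefinite $P_1,\dots,P_T$ we have $\|G(P)_{st}\|\le a_{st}$. Moreover, $\sum_tn_ta_{st}\le K$ and $N\preceq KA^{-1}\preceq KG(P)^{-1}$.*

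*Proof.* Consider the quadratic form

$$\frac{|z_0|^2}{\epsilon_0}+\sum_t\Big(\frac{|z_t-z_0|^2}{\epsilon_t}+z_t^\top P_tz_t\Big).$$

The inverse of its matrix, restricted to $z_1,\dots,z_T$, is $G(P)$. With $B_t=(I+\epsilon_tP_t)^{-1}$, block inversion gives

$$G(P)_{st}=\delta_{st}\epsilon_tB_t+B_s\Big(\epsilon_0^{-1}I+\sum_{v}P_vB_v\Big)^{-1}B_t .$$

Since $\|B_t\|\le1$ and $P_vB_v\succeq0$, the block bound follows. The row-sum bound is Assumption 2. It shows that $AN$ has spectral radius at most $K$, which gives the last claim. ∎

**Lemma 2.** *The iteration for (2) converges to a solution with $0\preceq S_t\preceq\Sigma^{(t)}$. The unit marginals of $\zeta$ and $\zeta^\bullet$ have $L^p$ norms at most $Cp^K$. Set*

$$V_i=x_ix_i^\top-S_{t(i)},\qquad b_i=x_iy_i^\top-M_{t(i)}-V_i\bar\Theta_{t(i)}.$$

*Then*

$$(I+V_i\bar G)\tau_i=V_i,\qquad (I+V_i\bar G)\sigma_i=b_i, \tag{7}$$

*and, for some $\theta\in[\frac12,1)$ depending only on $K$,*

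$$\sum_i\mathbb E[\tau_i\bar G\tau_i]\preceq\theta\,\bar G^{-1}. \tag{8}$$

*Proof.* For a random positive definite $X$, the minimum of $\mathbb E[z^\top Xz]$ over random vectors with $\mathbb Ez=v$ is $v^\top(\mathbb EX^{-1})^{-1}v$. The updated matrix in (2) therefore satisfies

$$v^\top S_t^{\rm new}v=\min_{\mathbb Ez=0}\mathbb E\big[z^\top H_t^{-1}z+(x^\top(v+z))^2\big].$$

This lies between $0$ and $v^\top\Sigma^{(t)}v$. It increases with $H_t^{-1}$, which increases with $S$. The iterates thus increase to a limit, and the limit solves (2) by continuity.

Lemma 1 and (6) give $\|H_t\|\le\epsilon$ and then $\|J_t\|+|M_t|+|\bar\Theta_t|+|\Theta'_t|\le C$. Since $w\le1$, the marginal bounds follow.

Drop the indices and write $g=\bar G_{tt}$. The inverse of a diagonal block of an inverse is a Schur complement, so $g^{-1}=H^{-1}+S$ and $gJ=H$. By the Sherman–Morrison formula,

$$Y:=(g^{-1}+V)^{-1}=(H^{-1}+xx^\top)^{-1}=H-g\,uu^\top g .$$

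Equation (2) says $\mathbb EY=g$, so $Y=g-g\tau g$. Multiplying by $g^{-1}+V$ gives the first identity in (7).

Next, $H^{-1}\Theta'+M=g^{-1}\bar\Theta$ by definition. Hence

$$\bar\Theta+Yb=Y(H^{-1}\Theta'+xy^\top)=\Theta'+g\,u\rho^\top .$$

Since $Yx=wHx$, the middle expression has mean $g(H^{-1}\Theta'+M)=\bar\Theta$. Thus $Yb=g\sigma$, which is the second identity.

Finally, $YH^{-1}Y\preceq Y$. Taking expectations and using $\mathbb E\tau=0$ gives

$$\mathbb E[\tau\,gH^{-1}g\,\tau]\preceq g^{-1}-H^{-1}=S .$$

Here $gH^{-1}g=g-gSg\succeq(1-C\epsilon)g$. So the left side of (8) is at most $(1-C\epsilon)^{-1}\operatorname{Diag}(n_tS_t)$. Lemma 1 gives $\operatorname{Diag}(n_tS_t)\preceq C_1A^{-1}$, and hence $\operatorname{Diag}(n_tS_t)\preceq\frac{C_1}{1+C_1}\bar G^{-1}$. This proves (8) for small $\epsilon$. ∎

### B.2 Expansion of the estimator

Define

$$\phi_k=\sum_{i_1\ne i_2,\ \dots,\ i_{k-1}\ne i_k}\bar G\tau_{i_1}\bar G\cdots\tau_{i_{k-1}}\bar G\sigma_{i_k},$$

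and let $\phi_{k,i}$ be the same sum restricted to $i_1\neq i$. Put $\Theta^L=\bar\Theta+\sum_{k=1}^L(-1)^{k-1}\phi_k$.

**Lemma 3.** *For every $L\ge1$,*

$$\hat\Theta-\Theta^L=(-1)^L\hat G\sum_iV_i\phi_{L,i}.$$

*Proof.* We have $\hat G^{-1}=\bar G^{-1}+\sum_iV_i$ and $\hat G^{-1}(\hat\Theta-\bar\Theta)=\sum_ib_i$. Set

$$\psi_{1,i}=\sigma_i,\qquad \psi_{k+1,i}=\tau_i\phi_{k,i},\qquad \chi_k=\sum_i(I+V_i\bar G)\psi_{k,i}.$$

By (7), $\chi_1=\sum_ib_i$ and $\chi_{k+1}=\sum_iV_i\phi_{k,i}$. Also $\phi_k=\bar G\sum_{i'}\psi_{k,i'}=\phi_{k,i}+\bar G\psi_{k,i}$ for each $i$. Therefore $\hat G^{-1}\phi_k=\chi_k+\chi_{k+1}$, and the alternating sum telescopes. ∎

## C Diagram Estimates

Let $k(D)$ be the number of positions in the core, and let $\ell(D)$ be the number of rungs.

### C.1 Counting diagrams

**Lemma 4.** *Let $D$ be a diagram with $r$ rows.*

*(a) Its rungs split into ladders. Each ladder gives two core edges with the same endpoints, possibly two loops. Every other core edge, called a bond, joins distinct letters that are neighbours in $D$. There are at most $(Ck)^{2k}$ shapes with $k$ core positions.*

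*(b) We have $k(D)\le104(\operatorname{ord}(D)+r)$.*

*(c) The order is zero exactly when each row has the form $\mathsf a_h\cdots\mathsf a_1{\bullet}\mathsf a_1\cdots\mathsf a_h$, $h\ge0$, and each ordinary letter occurs twice in total.*

*Proof.* (a) Each rung is adjacent to exactly two letters. Adjacent rungs therefore form paths or cycles. A cycle would fill a whole row, which is impossible because each row contains a test letter. A maximal path $\mathsf x_1,\dots,\mathsf x_\ell$ with outer neighbours $\mathsf a,\mathsf b$ occurs in exactly two subwords, each equal to $\mathsf a\mathsf x_1\cdots\mathsf x_\ell\mathsf b$ or its reverse.

A shape is determined by its core, a partial pairing of the core edges, and a relative direction for each pair. This gives the count.

For the other parts we need the following fact.

> (∗) If a core letter $\mathsf x$ occurs exactly twice, its two occurrences in the core cannot both lie between $\mathsf a$ and $\mathsf b$ with $\mathsf a,\mathsf b,\mathsf x$ distinct.

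Indeed, the two edges from $\mathsf x$ to $\mathsf a$ would be two bonds or the two strands of one ladder. In both cases $\mathsf x$ has the same neighbour in $D$ along them. The same holds towards $\mathsf b$, with a different neighbour. So $\mathsf x$ would be a rung.

(b) Call a core letter *special* if it is a test letter, occurs at the end of a row, or occurs at least three times. Special letters occupy $P\le3\operatorname{ex}(D)+5r$ positions. The other core letters, called *plain*, have degree four. We divide them into three classes.

The first class consists of the plain letters adjacent to a special letter. It has at most $2P$ members.

The second class consists of the remaining plain letters that meet a simple edge. Among the simple edges between plain letters, choose a maximal family as in the definition of $\mu$. By maximality, every such edge has an endpoint equal or adjacent to an endpoint of the family. Each letter of this class is thus reached from the family in at most two steps through plain letters. The class has at most $(2+6+18)\mu=26\mu$ members.

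Let $\mathsf x$ be any other plain letter. It has no loop and no quadruple edge, since either would create a component without a test letter. So it has double edges to two plain letters $\mathsf a\ne\mathsf b$. By (∗), it occurs as $\mathsf{axa}$ and $\mathsf{bxb}$. If $\mathsf a$ were also in this third class, each occurrence of $\mathsf a$ would have equal neighbours. All four edges of $\mathsf a$ would then go to $\mathsf x$, a contradiction.

No two letters of the third class are therefore adjacent. Counting edges, they occupy at most as many positions as all other core letters together. Hence

$$k(D)\le2(P+4P+52\mu)\le104(\operatorname{ord}(D)+r).$$

(c) At order zero, ordinary letters occur twice and the core has no simple edge. So a test letter is either alone in its row or sits in a core subword $\mathsf x{\bullet}\mathsf x$. If this subword had outer neighbours, there would be two equal ones, since no edge is simple. This contradicts (∗). The core of each row is thus $\bullet$ or $\mathsf x{\bullet}\mathsf x$, and restoring the ladders gives the stated form. The converse is immediate. ∎

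### C.2 Ladders

For $\ell\ge1$ and $\mathbf i\in[n]^\ell$, let $X=\bar G\tau_{i_1}\bar G\cdots\tau_{i_\ell}\bar G$, where the $\ell$ random factors are independent copies. Write $\sum\mathbb E$ for the expectation summed over all $\mathbf i$.

**Lemma 5.** *For all tasks $s,t$ and all $v,v'\in\mathbb R^d$:*

*(a) $\Phi(v,v'):=\sum\mathbb E(v^\top X_{st}v')^2\le C\theta^\ell\epsilon^3|v|^2|v'|^2$.*

*(b) The numbers $\nu_{st}=\sum\mathbb E|X_{st}|^2$ are symmetric and satisfy $\sum_tn_t\nu_{st}\le C\theta^\ell$.*

*(c) Both $\sum\mathbb E[X_{st}X_{st}^\top]$ and $\sum\mathbb E[X_{st}^\top X_{st}]$ have norm at most $\theta^\ell\epsilon^2$.*

*Moreover, $\mathbb G\mathbb T$ has spectral radius at most $\theta$.*

*Proof.* Iterating (8) gives

$$\textstyle\sum\mathbb E[X\bar G^{-1}X^\top]\preceq\theta^\ell\bar G. \tag{9}$$

This also holds for $\ell=0$, with $X=\bar G$.

For (a), place $v'$ in block $t$. For any $z\in\mathbb R^{Td}$, fourth moments and Lemma 1 give

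$$\sum_i\mathbb E(z^\top\tau_i\bar Gv')^2\le C\epsilon^2|v'|^2\,z^\top Nz\le C\epsilon^2|v'|^2\,z^\top\bar G^{-1}z .$$

Apply this to the last factor of $X$ and (9) to the others. Then use $v^\top\bar G_{ss}v\le\epsilon|v|^2$.

For (b), symmetry follows by reversing $\mathbf i$. By (9) and Lemma 1,

$$\sum_tn_t\nu_{st}=\textstyle\sum\mathbb E\operatorname{tr}(XNX^\top)_{ss}\le K\theta^\ell\operatorname{tr}\bar G_{ss}\le K^2\theta^\ell .$$

For (c), the projector on block $t$ is at most $\epsilon\bar G^{-1}$, because $\|\bar G_{tt}\|\le\epsilon$. Apply (9), and reverse $\mathbf i$ for the second matrix.

Finally, (a) and Cauchy–Schwarz show that the entries of $(\mathbb G\mathbb T)^\ell\mathbb G$ are $O(\theta^\ell)$. This bounds the spectral radius. ∎

### C.3 The value of a diagram

To control the remainder in Lemma 3 we also need *modified values*. In these, $\zeta^\bullet$ is replaced by $(z,0)$ with $z\sim\mathcal N(0,I_d)$, and the neighbours of test letters must avoid one fixed label.

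**Lemma 6.** *For values and modified values, with $k=k(D)$,*

$$|\operatorname{val}(D)|\le(Ck)^{Ck}\,\theta^{\ell(D)}\,\epsilon^{\operatorname{ord}(D)/2}. \tag{10}$$

*Consequently, for a constant $C_2\ge1$,*

$$\sum_{\operatorname{ord}(D)=j}\theta^{-\ell(D)/2}|\operatorname{val}(D)|\le\beta_j,\qquad \beta_0=C_2,\quad \beta_j=(C_2j^{C_2}\epsilon)^{j/2}\ \ (j\ge1). \tag{11}$$

*Proof.* **Step 1: reduction to scalar factors.** Fix the labels of the ordinary core letters and one output coordinate in each row. Write the cumulant of each such letter as a sum over partitions $\pi$ of its positions, with coefficients $(-1)^{|\pi|-1}(|\pi|-1)!$. Each product of moments is a single moment, with one independent copy of $\zeta$ for each part of $\pi$. The choices of coordinates and partitions have total absolute weight at most $q^rk^{2k}$.

Write each test matrix as an expectation too. We obtain an expectation over independent random elements $\omega_{\mathsf a}$, one for each core letter. Each core position carries a vector determined by the element of its letter. We denote this vector by $(u,\rho)$, also at test positions.

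At a rung, the cumulant is $\mathbb E[\tau\otimes\tau]$. Given the core labels, the constraints on rung labels factor over the ladders. Up to sign, the integrand is therefore a product of at most $2k$ factors of three kinds:

- an *end factor*, which is a coordinate of $\rho$, at each end of each row;
- a factor $u^\top\bar G_{st}u'$ for each bond, where $u$ and $u'$ are independent;
- a factor $F=\sum_{\mathbf i}\mathbb E_X[(u_1^\top X_{st}u_1')(u_2^\top X_{st}u_2')]$ for each ladder, summed over its permitted labels.

In the last item, $u_1,u_2$ belong to one end letter and $u_1',u_2'$ to the other. The direction of a strand is irrelevant, since $\bar G$ and the $\tau_i$ are symmetric.

**Step 2: size of the factors.** An end factor has $L^p$ norm at most $Cp^C$. By (6), Lemma 1 and $d\epsilon\le K$, a bond satisfies

$$\|u^\top\bar G_{st}u'\|_p\le Cp^C\sqrt d\,a_{st}\le Cp^C\epsilon^{1/2}\,\Gamma_{st},\qquad \Gamma_{st}=a_{st}/\epsilon .$$

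For a ladder, Cauchy–Schwarz gives $F^2\le\Phi(u_1,u_1')\Phi(u_2,u_2')$. Lemma 5(a) yields $\|F\|_p\le Cp^C\theta^\ell\epsilon^3d^2\le Cp^C\theta^\ell\epsilon$. If the end letters are distinct, the bilinear form of (6) also yields $\|F\|_p\le Cp^C\nu_{st}$. Thus

$$\|F\|_p\le Cp^C\theta^\ell\epsilon\,\Gamma_{st},$$

where now $\Gamma_{st}=\min(1,\nu_{st}/(\theta^\ell\epsilon))$ for distinct end letters, and $\Gamma_{st}=1$ otherwise.

Each core edge therefore has nominal size $\epsilon^{1/2}$. All weights $\Gamma$ are at most one. Those joining distinct letters are symmetric and satisfy

$$\sum_tn_t\Gamma_{st}\le C/\epsilon. \tag{12}$$

**Step 3: gain from simple edges.** Choose $\mu=\mu(D)$ simple edges as in the definition of the order. They are bonds, by Lemma 4(a). Let $\Pi$ be the product of all the other factors. Condition on all elements except those of the $2\mu$ endpoints. No factor of $\Pi$ involves two distinct endpoints, so

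$$\Pi=\Pi_0\prod_{\mathsf a\text{ endpoint}}f_{\mathsf a}(\omega_{\mathsf a}),$$

where $\Pi_0$ and the functions $f_{\mathsf a}$ are fixed by the conditioning.

For a chosen bond between $\mathsf a$ and $\mathsf b$, (6) gives, with conditional expectations and norms,

$$\big|\mathbb E[f_{\mathsf a}u]^\top\bar G_{st}\,\mathbb E[f_{\mathsf b}u']\big|\le C\epsilon\,\Gamma_{st}\|f_{\mathsf a}\|_2\|f_{\mathsf b}\|_2 .$$

By independence, $|\Pi_0|\prod_{\mathsf a}\|f_{\mathsf a}\|_2$ is the conditional $L^2$ norm of $\Pi$. The full expectation is thus at most $\|\Pi\|_2\prod_{\text{chosen}}C\epsilon\Gamma_{st}$ in absolute value. Each chosen bond costs $\epsilon$ instead of $\epsilon^{1/2}$.

The core has $k-r$ edges. Hölder's inequality with $p=4k$ and Step 2 now bound the expectation by

$$(Ck)^{Ck}\,\theta^{\ell(D)}\,\epsilon^{(k-r+\mu)/2}\prod\Gamma .$$

**Step 4: sum over labels.** Let $h$ be the number of ordinary core letters. Choose a spanning forest of the core with exactly one test letter in each tree, as its root. Bound the weights outside the forest by one. Sum the labels from the leaves inward, using (12). This contributes at most $(C/\epsilon)^h$. Since $k-r-2h=\operatorname{ex}(D)$, we obtain (10).

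For a fixed shape, the sum of $\theta^{\ell(D)/2}$ over the ladder lengths is at most $(1-\sqrt\theta)^{-k}$. Lemma 4(a,b) then gives (11). ∎

## D Risk Estimation (Proof of Theorem 1)

Absolute convergence and the bounds on $\mathcal R_j$ follow from (11). Take $C_2$ valid for all diagrams with at most $2r$ rows. Put $\alpha=1/(2C_2)$ and $L=\lfloor\epsilon^{-\alpha}\rfloor$. Since $(\beta_{j+1}/\beta_j)^2\le C_2e^{C_2}(j+1)^{C_2}\epsilon$, for small $\epsilon$ we have

$$\beta_{j+1}\le\beta_j/2\qquad(0\le j\le8rL). \tag{13}$$

A *half-row* is the part of a row on one side of its test letter. A diagram with at most $2r$ rows, all of whose half-rows have length at most $L$, has order at most $8rL$.

**Long diagrams.** Suppose $D$ has at least $L$ positions. Then $\ell(D)\ge L/4$ or $k(D)\ge L/2$. In the second case, Lemma 4 gives $\operatorname{ord}(D)\ge L/208-2r$. By (11) and (13),

$$\sum_{\substack{\operatorname{ord}(D)\le8rL\\ D\text{ has at least }L\text{ positions}}}|\operatorname{val}(D)|\le C\big(\theta^{L/8}+2^{-L/208}\big)\le Ce^{-cL}. \tag{14}$$

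**The truncated estimator.** Let $R_t^L$ be the test risk of $\Theta^L$. Its transposed residual on a test sample is

$$e^\top+\sum_{k=1}^L(-1)^kx^\top(\phi_k)_t .$$

Expand $\prod_hR^L_{t_h}$ and apply the moment–cumulant formula to the entries of the matrices $\tau_i,\sigma_i$.

These matrices are centered, so singleton blocks vanish. Blocks containing different sample indices vanish by independence. The remaining cumulants are unchanged if the centering is removed. The blocks are therefore the ordinary letters of a labelled diagram, and $\mathbb E\prod_hR^L_{t_h}$ is exactly the sum of $\operatorname{val}(D)$ over diagrams whose half-rows have length at most $L$.

In particular, $\mathbb E(R_t^L)^r\le C$. Every diagram missing from this sum has at least $L$ positions. For $m\le8rL$, (13) and (14) give

$$\Big|\mathbb E\prod_hR^L_{t_h}-\sum_{j<m}\mathcal R_j\Big|\le2\beta_m+Ce^{-cL}. \tag{15}$$

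**The remainder.** Lemma 3, together with Lemma 1 applied to $\hat G$, gives

$$|\hat\Theta_t-\Theta^L_t|\le\sum_ia_{t,t(i)}\,\|V_i\|\,|(\phi_{L,i})_{t(i)}| .$$

The coefficients $a_{t,t(i)}$ sum to at most $K$, and $\|V_i\|$ has $L^{4r}$ norm at most $Cd$. The same moment–cumulant expansion writes $\mathbb E|(\phi_{L,i})_{t(i)}|^{4r}$ as a sum of modified values. The diagrams have $2r$ rows, with every half-row of length exactly $L$. By (14), this sum is at most $Ce^{-cL}$.

Minkowski's and Hölder's inequalities now give

$$\|\hat\Theta_t-\Theta^L_t\|_{2r}\le C\epsilon^{-1}e^{-cL}\le Ce^{-c'L}.$$

Also $|\sqrt{R_t}-\sqrt{R_t^L}|\le C|\hat\Theta_t-\Theta_t^L|$. By Hölder's inequality again,

$$\Big|\mathbb E\prod_hR_{t_h}-\mathbb E\prod_hR^L_{t_h}\Big|\le Ce^{-cL}. \tag{16}$$

**Conclusion.** If $m\le\epsilon^{-\alpha/2}$, then $Ce^{-cL}\le\epsilon^{m/2}$ for small $\epsilon$. So (15) and (16) prove (3).

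If $m>\epsilon^{-\alpha/2}$, the left side of (3) is at most $C+\sum_{j<m}\beta_j\le(Cm^C)^{m/2}$. Since $m^{2/\alpha}\epsilon\ge1$, (3) follows after enlarging $C$.

With this final $C$, take $c=1/(2C)$ and $m=\lfloor\epsilon^{-c}\rfloor$. For small $\epsilon$, the error is at most $(C\epsilon^{1/2})^{m/2}\le e^{-2m}\le\exp(-\epsilon^{-c})$. ∎

## E Concentrated Features

### E.1 Proof of Theorem 2

By (3) with $m=2$, it suffices to show that $|\operatorname{val}(D)|\le C\theta^{\ell(D)}\epsilon$ for one-row diagrams of order one. Their cores have bounded size. Each ordinary core letter has at most $K/\epsilon$ labels, so we may bound all weights $\Gamma$ by one. Relative to the nominal sizes in Lemma 6, we must gain $\epsilon^{1/2}$ once if $\operatorname{ex}(D)=1$, and twice if $\operatorname{ex}(D)=0$.

**Two letters joined by exactly one or three edges give a gain.** For one edge, this is Step 3 of Lemma 6. Three edges are three bonds, or one bond and a ladder. Their product has the form

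$$\big\langle u_1\otimes u_2\otimes u_3,\ \mathcal A(u_1'\otimes u_2'\otimes u_3')\big\rangle,\qquad \|\mathcal A\|\le C\theta^\ell\epsilon^3,$$

with $\ell=0$ for three bonds. For a ladder, the norm bound follows from Lemma 5(c), by applying Cauchy–Schwarz to $\langle B,X_{st}B'X_{st}^\top\rangle=\langle X_{st}^\top B,B'X_{st}^\top\rangle$.

We claim that

$$|\mathbb E[f\,u_1\otimes u_2\otimes u_3]|\le C\sqrt d\,\|f\|_4 .$$

Absorb the factors $\sqrt w$ into $f$ and remove the bounded matrices $J_t$. This leaves feature vectors $x_1,x_2,x_3$, any two of which are equal or independent. The tensor $Z=x_2\otimes x_3-\mathbb E[x_2\otimes x_3]$ has a bounded covariance operator, by the variance hypothesis or by independence. Hence $|\mathbb E[f\,(x_1)_jZ]|\le C\|f\|_4$ for each of the $d$ coordinates $j$. The remaining part has norm $|\mathbb E[fx_1]|\,|\mathbb E[x_2\otimes x_3]|\le C\sqrt d\|f\|_2$. This proves the claim.

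Condition as in Step 3, now with $L^4$ norms. The three edges cost $C\theta^\ell d\epsilon^3\le C\theta^\ell\epsilon^2$ instead of $\theta^\ell\epsilon^{3/2}$.

**The case $\operatorname{ex}(D)=1$.** The core has an odd number of edges, and loops come in pairs. So two distinct letters are joined by an odd number of edges. At most one letter has degree above four, so this number is one or three. This gives the required gain.

**The case $\operatorname{ex}(D)=0$.** Define the *center* of the core as $\mathsf x{\bullet}\mathsf x$ if the test letter has two equal core neighbours $\mathsf x$, and as $\bullet$ otherwise. Since the order is not zero, the center is not the whole core. By (∗), it has one outer neighbour or two distinct ones, and it is joined to them by bonds.

Let $F$ be the product of the edge factors inside the center, with $F=1$ if there are none. Integrate out the letters of the center, which occur nowhere else.

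- With two outer neighbours, we obtain $u^\top Bu'$ with $\|B\|\le C\epsilon^2\|F\|_2$. This is $\epsilon\|F\|_2$ times a new bond whose matrix has norm $O(\epsilon)$.
- With one outer neighbour, we obtain a new end factor $u^\top v$ with $|v|\le C\epsilon\|F\|_2$.

Both cases gain $\epsilon^{1/2}$. The number of edges was even and has dropped by one or three, so it is now odd. No loop was created, and all degrees are at most four. Two letters are again joined by one or three edges, which gives the second gain. ∎

### E.2 Proof of Proposition 3

Here $\epsilon=1/d$, and Assumptions 1 and 2 hold uniformly in $\eta$. By symmetry, $\bar G=d^{-1}\operatorname{Diag}(g_1,gI_{d-1})$, and $S,H,U$ have the same diagonal form. We have $\|H-\bar G\|=O(d^{-2})$ and $\|J-I\|=O(1/d)$.

Up to errors $O(1/d)$, the identity $S=J\,\mathbb E[wxx^\top]$ gives

$$w=\frac1{1+g\kappa},\qquad g+\mathbb E[g\kappa w]=1,\qquad \frac1{g_1}=1+\mathbb E[\xi^2w]. \tag{17}$$

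The left side of the middle equation has derivative at least one in $g$. So $g$ and $g_1$ are within $O(1/d)$ of the exact solution of (17), which is smooth in $\eta$.

Since $y$ is the first coordinate of $x$, the test residual is $e=g_1\xi$. Let $\Omega=n\bar GU\bar G$ and $\omega=\operatorname{tr}\Omega$. Then $\mathcal R_0=g_1^2+\omega\le C$. Equation (5) gives $\|U\|\le C(1+\omega)\le C$, and therefore $x^\top\Omega x=\kappa\omega+O(1/d)$. Averaging (5) over its last $d-1$ diagonal entries yields

$$\omega=g^2\,\mathbb E\big[\kappa w^2(g_1^2\xi^2+\kappa\omega)\big]+O(1/d).$$

As $g\kappa w\le3/5$ in (17), we obtain $\mathcal R_0=\varrho(\eta)+O(1/d)$ with

$$\varrho(\eta)=g_1^2\Big(1+\frac{g^2\,\mathbb E[\xi^2\kappa w^2]}{1-g^2\,\mathbb E[\kappa^2w^2]}\Big),$$

evaluated at the exact solution of (17).

At $\eta=0$ we have $g=g_1=w=\varphi$, so $\varrho(0)=\varphi^2/(1-\varphi^4)=1/\sqrt5$. Both $g$ and the denominator are even in $\eta$. Also $\mathbb E[\xi^2f(\kappa)]=f(1+\eta)$ for every function $f$. The derivatives at zero of $g_1$ and $\mathbb E[\xi^2\kappa w^2]$ are therefore $\varphi^5$ and $\varphi^2-2\varphi^4$. This gives

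$$\varrho'(0)=\frac{\varphi^6(3-2\varphi^2)}{1-\varphi^4}=\varphi^4 .$$

Theorem 1 proves the first assertion. If $|\eta|\le d^{-1/2}$, then $x$ lies within a bounded distance of $(0,v)$. It inherits Lipschitz concentration from the sphere, with dimension-free constants. Theorem 2 proves the second assertion. ∎

## F Limitations

As in [1], the samples are independent, so overlapping windows of a single series are not covered. Assumption 2 excludes vanishing regularization, which some first-order results such as [4] allow. The series is proved to be asymptotic, and we do not claim that it converges for fixed $d$. The bound on each order is an upper bound that can be improved under further hypotheses, as Theorem 2 shows for $\mathcal R_1$.
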